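# Optimal Information Utilization in the Gaussian Quadratic Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Paulli proposed to judge a heuristic by the quality it reaches in a given number of search steps, that is, neighbour evaluations. We determine the best quality that any method can reach. The setting is the quadratic assignment problem in Lawler's form, with independent Gaussian coefficients and size $n\to\infty$. With $n^{\mu}$ search steps, $1\le\mu\le2$, the best attainable fraction of the optimal gain over a random solution is $\sqrt{8(\mu-1)/9}$. For $2\le\mu\le4$ it is an explicit maximum over two variables. The upper bound allows arbitrary adaptive linear measurements and unlimited computation. It is attained using pair exchanges only, and in polynomial time when $\mu\le2$. In the same model, for $1<\mu\le2$, simulated annealing with a long enough cold final phase obtains more than half of the best attainable gain. Tabu search with full neighbourhood scans obtains a vanishing fraction.

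**Keywords:** Quadratic assignment problem, information utilization, black-box complexity, simulated annealing, tabu search.

## 1 Introduction

A local search method learns about its problem one evaluation at a time. Paulli [12] called such an evaluation a *search step*, and gave simulated annealing and tabu search equal numbers of search steps on the quadratic assignment problem. Annealing made better use of them in his experiments. A comparison of two heuristics, however, does not tell us how much could have been achieved with the same amount of information.

In this paper we answer that question, asymptotically and for every polynomial budget, for the quadratic assignment problem with independent Gaussian coefficients. We then measure the two heuristics against the answer.

The closest earlier work is that of Du, Gong and Huang [5] on aligning two independent dense random graphs, a quadratic assignment problem with a different distribution. They show that a greedy construction reaches the fraction $\sqrt{8/9}$ of the optimal gain and that online algorithms cannot do better. An online algorithm sees the facilities in order and must place each one irrevocably. The same constant appears as one point on our curve, at $n^2$ search steps, where it bounds every algorithm whatever its structure.

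Counting evaluations is the subject of black-box complexity [4]. For random instances, Feige, Gamarnik, Neeman, Rácz and Tetali [6] asked how large a clique can be found with few edge queries. Their upper bounds, and those of [1] and [3], do not match the known algorithms when adaptivity is unrestricted. Our setting has a further difficulty: one evaluation combines many coefficients, so we cannot argue by counting the coefficients that have been read.

We consider maximization throughout. Changing the sign of the coefficients gives the minimization case.

## 2 Simulated annealing and tabu search

Both methods keep a current solution and return the best one they have visited.

Simulated annealing draws a uniformly random neighbour in each search step. If the objective would change by $\Delta$, it moves there with probability $\min(1,e^{\Delta/T})$. The temperature $T$ follows a cooling schedule.

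Tabu search evaluates all neighbours before each move, and takes the best move that its tabu and aspiration rules allow. The details of these rules will not matter here.

## 3 Comparing search methods

### 3.1 The quadratic assignment problem

An *assignment* is a pair $e=(i,l)$ of a facility and a location, both in $\{1,\dots,n\}$. We regard a permutation $\varphi$ as a set of $n$ assignments, and call its subsets *matchings*. In Lawler's form [10] the objective is

$$H(\varphi)=\sum_{e,f\in\varphi}g(e,f).$$

We take the $n^4$ coefficients $g(e,f)$ to be independent standard Gaussians.

Sets of assignments are identified with their indicator vectors. We write $A\otimes B$ for the tensor product and put $A\circ B=A\otimes B+B\otimes A$. Thus $H(\varphi)=\langle g,\varphi\otimes\varphi\rangle$. The *quality* of $\varphi$ is $H(\varphi)/\Gamma$, where

$$\Gamma=\sqrt{2n^3\log n}.$$

A random solution has quality $o(1)$. Theorem 3.1 with $\mu=4$ shows that an optimal solution has quality $1+o(1)$.

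The $N=\binom n2$ *neighbours* of a solution arise by exchanging the locations of two facilities. A *search step* evaluates $H$ at one neighbour of the current solution, after which the method may move there. A *measurement* returns $\langle g,u\rangle$ exactly, for an arbitrary vector $u$ chosen on the basis of earlier answers. Every search step is a measurement.

### 3.2 Results

For $1\le\mu\le4$ put $\alpha=\min(\mu-1,1)$ and $\kappa=\max(\mu-2,0)$. Define

$$F(s,\delta,x)=\delta\sqrt{2s(\alpha-x)}+\delta^{3/2}\sqrt x,\qquad 
V(\mu)=\sup_{0\le r<1,\ 0\le x\le\kappa/2}\frac{F(r,1-r,x)}{1-r^{3/2}}. \tag{1}$$

We write "whp" for "with probability tending to one as $n\to\infty$". The probability is over the instance and the method.

**Theorem 3.1** *Let $M=n^{\mu+o(1)}$ with $1\le\mu\le4$, and let $\varepsilon>0$.*

*(a) Every randomized adaptive method that makes at most $M$ measurements returns a solution of quality at most $V(\mu)+\varepsilon$ whp.*

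*(b) There is a method that makes at most $M$ search steps and returns a solution of quality at least $V(\mu)-\varepsilon$ whp. If $\mu\le2$, it runs in polynomial time.*

For $\mu\le2$, comparing $F(r,1-r,0)$ with $\int_r^1\sqrt{2\alpha s}\,ds$ and letting $r\to1$ gives

$$V(\mu)=\sqrt{8(\mu-1)/9}.$$

For $\mu>2$ we have $F(r,1-r,x)\le(1-r)\sqrt{1+r}$, with equality at $x=(1-r)/(1+r)$. The ratio $(1-r)\sqrt{1+r}/(1-r^{3/2})$ lies strictly between $\sqrt{8/9}$ and $1$ for $0<r<1$, and tends to $\sqrt{8/9}$ as $r\to1$. At $r=0$ the ratio in (1) is $\sqrt x$. Hence $\sqrt{8/9}<V(\mu)<1$ for $2<\mu<4$. So the greedy constant can be exceeded exactly when $\mu>2$, and quality $1-o(1)$ requires $n^{4-o(1)}$ measurements.

**Theorem 3.2** *Let $M=n^{\mu+o(1)}$ with $1<\mu\le4$, let $\varepsilon>0$, and start from a solution independent of $g$.*

*(a) If simulated annealing makes its last $n^{\mu-o(1)}$ search steps at temperatures $T\le\sqrt n/\log^3n$, it reaches quality at least $\sqrt\alpha/2-\varepsilon$ whp.*

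*(b) If $M=o(n^3)$, tabu search reaches quality at most $\varepsilon$ whp.*

The condition in (a) holds for linear cooling, the type of schedule used in [12], from a temperature $O(\sqrt{n\log n})$ to one below $\sqrt n/(2\log^3n)$. Table 1 collects some values.

| $\mu$ | 1.25 | 1.5 | 2 | 2.5 | 3 | 3.5 | 4 |
|---|---|---|---|---|---|---|---|
| Best possible, $V(\mu)$ | 0.471 | 0.667 | 0.943 | 0.945 | 0.954 | 0.971 | 1 |
| Simulated annealing, at least | 0.25 | 0.353 | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 |
| Tabu search | 0 | 0 | 0 | 0 | – | – | – |

Table 1: Limiting quality after $n^\mu$ search steps. A dash means that no claim is made.

### 3.3 Outline of proof

The optimal method fixes the solution block by block. Suppose $sn$ assignments are fixed and $\delta n$ are to be added. It tests about $n^\alpha$ locations per facility against the fixed part and keeps the best $n^x$. This gives the first term of $F$. It then measures the $n^{2+2x}$ interactions among those kept and optimizes them jointly. This gives the second term.

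For the upper bound we show that every method has such a block structure hidden in it. The blocks are read off from the times at which parts of the final output become predictable.

We use the following standard bounds repeatedly.

**Lemma 3.3** *Let $\chi$ range over a finite set, with lengths satisfying $\sum_\chi e^{-\mathrm{len}(\chi)}\le1$.*

*(a) If $\mathbb Ee^{\beta Z_\chi}\le e^{\beta^2\sigma_\chi^2/2}$ for all real $\beta$, and $\max_\chi\sigma_\chi=O(n)$, then*
$$\mathbb E\max_\chi\Big(|Z_\chi|-\sigma_\chi\sqrt{2\,\mathrm{len}(\chi)}\Big)^+=O(n).$$

*(b) If $Z_\chi\ge0$ and $\mathbb EZ_\chi\le1$ for each $\chi$, then $\mathbb E\log Z_{\chi^*}\le\mathbb E\,\mathrm{len}(\chi^*)$ for every random index $\chi^*$.*

**Proof:** In (a), the maximum exceeds $y>0$ with probability at most $2\sum_\chi e^{-\mathrm{len}(\chi)-y^2/2\sigma_\chi^2}$. For (b), apply Jensen's inequality to $\sum_\chi e^{-\mathrm{len}(\chi)}Z_\chi$. □

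A pair of matchings $B'\subseteq B$, of sizes $\delta'n$ and $\delta n$, can be given length $\delta n\log n+O(n)$. So for all such pairs simultaneously, up to an error of mean $o(1)$,

$$\frac{|\langle g,B\otimes B-B'\otimes B'\rangle|}{\Gamma}\le\sqrt{\delta(\delta^2-\delta'^2)}\le\delta\sqrt{2(\delta-\delta')}. \tag{2}$$

## 4 Block search

This section proves Theorem 3.1(b). Greedy filtering followed by exhaustive search is also used for cliques in [6].

The case $\mu=1$ is trivial. Otherwise fix $0<r<1$, an integer $J$, a small $\varepsilon>0$, and $0<x<a<\alpha$. If $\mu>2$, we require $x<\kappa/2$. Put

$$K=\lceil\log n\rceil,\qquad D=4JK,\qquad G=\lceil n^a\rceil.$$

Cut $\{1,\dots,n\}$ into consecutive intervals $I_0,\dots,I_J$ such that $|I_0\cup\dots\cup I_j|=r^{J-j}n+o(n)$, and $GD$ divides $|I_j|$ for $j\ge1$. Split each $I_j$, $j\ge1$, into *groups* of $G$ indices that are congruent modulo $D$. A *candidate* of stage $j$ is an assignment $(i,l)$ with $i$ and $l$ in the same group of $I_j$.

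The fixed part $A$ starts as the identity on $I_0$. Stage $j$ adds to it a perfect matching of $I_j$ made of candidates. At the start of the stage write $|A|=sn$ and $|I_j|=\delta n$.

### 4.1 Estimation by exchanges

In stage $j$, let $k$ run over the $K$ odd numbers between $2(j-1)K$ and $2jK$. Over all stages, the numbers $k$ and $2k$ are distinct and nonzero modulo $D$.

Let $\psi_k$ be the permutation that agrees with $A$ and shifts $I_j\cup\dots\cup I_J$ cyclically by $k$. It can be reached in fewer than $n$ search steps. For a candidate $e=(i,l)$, exchanging facilities $i$ and $l-k$ adds to $\psi_k$ the vector

$$\Delta^k_e=e+(l-k,i+k)-(i,i+k)-(l-k,l).$$

Define

$$\hat h(e)=\frac1K\sum_k\langle g,\psi_k\circ\Delta_e^k+\Delta_e^k\otimes\Delta_e^k\rangle,\qquad 
\hat g(e,f)=\frac1{2K}\sum_k\langle g,\Delta^k_e\circ\Delta_f^k\rangle,$$

omitting a term of $\hat g$ when its two exchanges share a facility. The terms are first and second differences of $H$ at $\psi_k$. Each therefore costs $O(1)$ search steps.

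Let $B$ be a matching of candidates. Write $\psi_k=A+y_k$ and $\sum_{e\in B}\Delta_e^k=B+w_k$. The vectors $y_k$ and $w_k$ have norm $O(\sqrt n)$. They are supported on assignments whose location minus facility is $k$ or $2k$ modulo $D$. Tensor terms containing them thus have norm $O(n)$ and are orthogonal for different $k$. For each $k$, the terms $\Delta_e^k\otimes\Delta_e^k$ have a sum of norm $O(\sqrt n)$, and so do the omitted terms.

Consequently the errors in

$$\sum_{e\in B}\hat h(e)\approx\langle g,A\circ B\rangle,\qquad\sum_{e,f\in B}\hat g(e,f)\approx\langle g,B\otimes B\rangle \tag{3}$$

have variance $O(n^2/K)$ for fixed $A$ and $B$. By Lemma 3.3(a), they are $o(\Gamma)$ whp for all $A$ and $B$ at once.

### 4.2 One stage

Put $\theta=\sqrt{4|A|(a-x)\log n}$ and $b=\lceil(1-\varepsilon)\delta n\rceil$. The stage proceeds as follows.

1. Compute $\hat h$ for all candidates, and shortlist those with $\hat h(e)\ge\theta$.
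2. If $\mu\le2$, greedily pick a matching $B$ of $b$ shortlisted candidates. If $\mu>2$, compute $\hat g$ on the shortlist and pick such a matching that maximizes $\sum_{e,f\in B}\hat g(e,f)$.
3. Complete $B$ arbitrarily within the groups and add it to $A$.

No coefficient occurring in the estimates of stage $j$ occurs in those of an earlier stage. Indeed, one of its two assignments is a candidate of stage $j$ or has one of that stage's residues $k$, $2k$.

Given $A$, the variables $h(e)=\langle g,A\circ e\rangle$ are therefore independent Gaussians of variance $2|A|$. They are independent of the coefficients between candidates of this stage. Also $\hat h(e)-h(e)$ is a centred Gaussian of variance $O(n/K)$. So whp the shortlist has size $n^{1+x+o(1)}$ and contains

$$C=\{e:h(e)\ge\theta+\sqrt n\log^{1/4}n\}.$$

This set contains each candidate independently with probability $d/G$, where $d=n^{x+o(1)}$. The stage uses $n^{1+a+o(1)}$ search steps, plus $n^{2+2x+o(1)}$ if $\mu>2$. Both numbers are $o(M)$.

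A matching of fewer than $b$ candidates leaves equally many facilities and locations free in each group. By convexity, at least $\varepsilon^2\delta nG$ candidates can extend it. Apply Chernoff's bound and take a union over the at most $4^n$ pairs of free sets. Whp every such matching can be extended by at least $\varepsilon^2\delta nd/2$ members of $C$. Thus step 2 succeeds, and (3) gives

$$\langle g,A\circ B\rangle\ge b\theta-o(\Gamma)=\big((1-\varepsilon)\delta\sqrt{2s(a-x)}-o(1)\big)\Gamma.$$

For $\mu>2$ we also need the gain inside the block. We combine a second moment bound with concentration, as in [7] and [5].

Condition on $C$. Build a random matching of size $b$ by repeatedly adding a uniformly chosen admissible member of $C$, and let $\nu$ be its law. It contains $m$ given candidates with probability at most $(2/(\varepsilon^2d))^m$. With $S=xb\log n$, two independent samples thus share $ub$ elements with probability at most $e^{-uS+o(S)}$. Their values then have correlation $u^2$.

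Let $Z=\nu\{B:\langle g,B\otimes B\rangle\ge b\sqrt{2S}\}$. Then $\mathbb EZ=e^{-S+o(S)}$ and

$$\mathbb EZ^2\le\max_{0\le u\le1}\exp\Big(-uS-\frac{2S}{1+u^2}+o(S)\Big)\le e^{-2S+o(S)}.$$

Hence the maximum of $\langle g,B\otimes B\rangle$ over the support of $\nu$ reaches $b\sqrt{2S}$ with probability at least $e^{-o(n\log n)}$. This maximum is an $n$-Lipschitz function of $g$. By Gaussian concentration it is whp at least

$$b\sqrt{2S}-o(\Gamma)=\big((b/n)^{3/2}\sqrt x-o(1)\big)\Gamma.$$

By (3), the matching chosen in step 2 satisfies the same bound.

By (2), step 3 changes the quality by $O(\sqrt\varepsilon)$. Summing the geometric series of stages, the final quality for $\mu>2$ is whp at least

$$(1-r^{3J/2})\,\frac{(1-r)\sqrt{2r(a-x)}+(1-r)^{3/2}\sqrt x}{1-r^{3/2}}-O(J\sqrt\varepsilon)-o(1).$$

For $\mu\le2$ the term with $\sqrt x$ is absent, and we take $x$ close to zero. Choose $r$, $x$ and $a$ to approach the supremum in (1), then $J$ large, then $\varepsilon$ small. This proves Theorem 3.1(b). □

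## 5 The limit on information utilization

This section proves Theorem 3.1(a).

By fixing its random seed, we may assume that the method is deterministic. By orthogonalization, we may assume that it makes exactly $M\le n^4$ measurements along orthonormal vectors $u_1,\dots,u_M$. The answers $\xi_t=\langle g,u_t\rangle$ are then independent standard Gaussians. Each $u_t$ is a function of $\xi_{<t}$, and the output $\varphi$ is a function of $\xi$. Let $P_t$ be the projection onto the span of $u_1,\dots,u_t$.

All auxiliary randomness below is independent of $g$. We write $X\lesssim Y$ if $\mathbb E(X-Y)^+\to0$. Put $\omega=e^{\sqrt{\log n}}$, and call a quantity *small* if it is $O(\omega^{-c})$ for some constant $c>0$. A small quantity stays small when multiplied by a power of $\log n$.

We record three tools. First, for fixed $v$, $t$ and $\beta$,

$$\mathbb E\exp\big(\beta\langle P_tg,v\rangle-\beta^2\|P_tv\|^2/2\big)=1. \tag{4}$$

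Hence (2) also holds with $P_tg$ in place of $g$, for all $t$ simultaneously.

Second, given $\xi_{\le t}$, the vector $g-P_tg$ is standard Gaussian on the kernel of $P_t$. Let $\tau$ be any random time, not necessarily a stopping time. Suppose $v$ has norm $O(n)$ and is a function of $(\tau,\xi_{\le\tau})$ and of a label with $n^{o(n)}$ possible values. Lemma 3.3(a), applied over all times and labels, gives

$$\mathbb E|\langle g-P_\tau g,v\rangle|=o(\Gamma). \tag{5}$$

Third, we use Maurey's sampling argument [13]. Let $B\subseteq\varphi$ and $\rho\ge1$. Draw $m=\lceil n/\rho\rceil$ independent uniform elements of $\varphi$, and let $\hat B$ be $n/m$ times the sum of those that lie in $B$. This estimate of $B$ is unbiased and has at most $(n^2+1)^m$ possible values. For every linear map $\mathcal T$, averaging over the sample gives

$$\mathbb E\|\mathcal T(\hat B-B)\|^2\le\rho\sum_{e\in B}\|\mathcal Te\|^2. \tag{6}$$

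### 5.1 Exposed assignments

A method might develop many solutions in parallel and choose one only at the end. To see when the chosen one was built, we give an observer a short hint about the output.

Let $e_1,e_2,\dots$ be independent uniform elements of $\varphi$. Let $k$ be uniform on $\{0,\dots,k_0-1\}$, where $k_0=\lfloor n/\log^3n\rfloor$. The *hint* is $\Pi=(e_1,\dots,e_k)$. Put

$$\pi_t(e)=\mathbb P(e\in\varphi\mid\xi_{\le t},\Pi),\qquad U_t=\Big\{e:\max_{t'\le t}\pi_{t'}(e)\ge\frac1{2\omega}\Big\}.$$

Doob's maximal inequality gives $\mathbb E|U_M|\le2\omega n$.

Call $e\in\varphi$ *exposed at time $t$* if $\mathbb P(e\in U_t\mid\xi)\ge1/\log n$. Exposure depends only on $\xi$, and an exposed assignment stays exposed. All of $\varphi$ is exposed at time $M$.

Part (b) of the next lemma is a form of the pinning lemma ([11], [14], [2]) that tolerates additional information.

**Lemma 5.1** *Let $\tau$ be a time determined by $\xi$. Put $\mathcal G=\sigma(\tau,\xi_{\le\tau},\Pi)$ and $p(e)=\mathbb P(e\in\varphi\mid\mathcal G)$.*

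*(a) The expected number of $e\in\varphi$ that are not exposed at time $\tau$ but have $p(e)>1/\omega$ is $o(n)$.*

*(b) Let $Y$ be any random variable with values in a set $\mathcal Y$ for which $n^{-1}\log|\mathcal Y|$ is small. Put*
$$\mathrm{err}(e,f)=|\mathbb P(e,f\in\varphi\mid\mathcal G,Y)-p(e)p(f)|.$$
*Then $n^{-2}\,\mathbb E\sum_{e,f}\mathrm{err}(e,f)$ is small.*

**Proof:** (a) Let $w_j$ be $\mathbb P(\tau=t\mid\xi_{\le t},e_1,\dots,e_j)$, evaluated at $t=\tau$. Bayes' rule gives $p(e_{k+1})/\pi_\tau(e_{k+1})=w_{k+1}/w_k$. Summing over the values of $\tau$ shows that $\mathbb E(1/w_0)\le M+1$.

Averaging over $k$, the expected relative entropy of $p/n$ with respect to $\pi_\tau/n$ telescopes, and is at most $\log(M+1)/k_0$. Pinsker's inequality yields $\mathbb E\sum_e|p(e)-\pi_\tau(e)|=o(n)$. So the expected number of $e\in\varphi$ with $p(e)>2\pi_\tau(e)$ is $o(n)$. By the definition of exposure, the expected number of unexposed $e\in\varphi$ with $\pi_\tau(e)\ge1/(2\omega)$ is at most $n/\log n$.

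(b) Let $h_j$ be the conditional entropy of $e_{j+1}$ given its facility and $(\tau,\xi_{\le\tau},e_1,\dots,e_j)$. This sequence is nonincreasing and lies in $[0,\log n]$.

Draw $2m$ fresh uniform facilities. Given these facilities, $\mathcal G$ and $Y$, their locations have joint entropy at least $2m\,\mathbb Eh_{k+2m}-\log|\mathcal Y|$. By subadditivity, the locations of the first two have entropy at least $2\mathbb Eh_{k+2m}-\log|\mathcal Y|/m$.

Compare the conditional law of these two locations with the product of their laws given $\mathcal G$. The expected relative entropy is at most

$$2\,\mathbb E(h_k-h_{k+2m})+\frac{\log|\mathcal Y|}m\le\frac{4m\log n}{k_0}+\frac{\log|\mathcal Y|}m.$$

If $\log|\mathcal Y|=O(n\omega^{-c})$, this is small for $m=\lceil n\omega^{-c/2}\rceil$. Pinsker's inequality completes the proof. □

### 5.2 The gain among unexposed assignments

The next lemma is the source of the constraint $x\le\kappa/2$.

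**Lemma 5.2** *Let $\tau$ be determined by $\xi$. Let $B$ be a set of $\delta n$ elements of $\varphi$ not exposed at time $\tau$, chosen using $\xi$ and auxiliary randomness. Then*

$$\langle P_\tau g,B\otimes B\rangle/\Gamma\lesssim\delta^{3/2}\sqrt{\kappa/2}.$$

**Proof:** We may replace $B$ by the empty set whenever the left side is at most the right side. It is therefore enough to compare expectations, up to $o(1)$.

Draw a fresh hint, use the notation of Lemma 5.1, and write $P=P_\tau$. By Lemma 5.1(a) and (2), we may delete from $B$ all $e$ with $p(e)>1/\omega$.

Let $B_1,B_2$ be random subsets of $B$, and let $Y$ be as in Lemma 5.1(b). Put

$$Q(e,f)=\mathbb P(e\in B_1,f\in B_2\mid\mathcal G,Y),\qquad q(e)=\mathbb P(e\in B_1\mid\mathcal G,Y).$$

We have $Q(e,f)\le p(e)/\omega+\mathrm{err}(e,f)$, $Q(e,f)\le q(e)$ and $\sum_fQ(e,f)\le nq(e)$. Therefore, with $0/0=0$,

$$\frac1{n^2}\,\mathbb E\sum_{e,f}\frac{Q(e,f)^2}{q(e)}\le\frac1\omega+\frac1{n^2}\,\mathbb E\sum_{e,f}\mathrm{err}(e,f),\quad\text{which is small.} \tag{7}$$

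Rank all assignments by decreasing $p$, breaking ties in a fixed order. The assignment of rank $a$ has $p\le n/a$. Its *level* $\ell(a)$ is the least integer $\ell\ge0$ with $a\le2^\ell n$. There are $\bar\ell=O(\log n)$ levels, and $p\le2^{1-\ell}$ on level $\ell$. Put

$$\Lambda=\log_2\big(\omega\max(1,M/n^2)\big)=(\kappa+o(1))\log_2n.$$

Call an ordered pair *low* if its levels sum to at most $\Lambda$, and *high* otherwise. Split $B\otimes B=Z_{\rm low}+Z_{\rm high}$ accordingly.

*High pairs have hardly been measured.* Let $B_1$ and $B_2$ be the parts of $B$ on two levels whose sum exceeds $\Lambda$. On these levels $p(e)p(f)\le4n^2/(\omega M)$. The numbers $\|P(e\otimes f)\|^2$ are $\mathcal G$-measurable, are at most $1$, and sum to at most $M$. By Lemma 5.1(b) with constant $Y$,

$$S_0=n^{-2}\,\mathbb E\sum_{e\in B_1,f\in B_2}\|P(e\otimes f)\|^2\quad\text{is small.}$$

Next consider $S_1=n^{-2}\,\mathbb E\sum_{e\in B_1}\|P(e\otimes B_2)\|^2$. Sample $Y=\hat B_2$ with $\rho=\omega^c$, where $c>0$ is chosen so that $\rho S_0$ is small. Put $z_e=P(e\otimes\hat B_2)$, which is determined by $\mathcal G$ and $Y$. By (6),

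$$\mathbb E\sum_{e\in B_1}\|z_e-P(e\otimes B_2)\|^2\le\rho S_0n^2.$$

It follows that $\mathbb E\sum_eq(e)\|z_e\|^2=O(n^2)$ and

$$S_1\le n^{-2}\,\mathbb E\sum_{e,f}Q(e,f)\,z_e(e,f)+\sqrt{\rho S_0}.$$

By Cauchy–Schwarz and (7), $S_1$ is small. The same holds for the quantity $S_2$ defined with the roles of the two factors interchanged.

Now draw new independent samples $Y=(\hat B_1,\hat B_2)$, with $c>0$ chosen so that $S_3=\rho(S_1+S_2)+\rho^2S_0$ is small. Put $z=P(\hat B_1\otimes\hat B_2)$. Applying (6) in each factor gives $\mathbb E\|z-P(B_1\otimes B_2)\|^2\le S_3n^2$. Thus $\mathbb E\|z\|^2=O(n^2)$ and

$$n^{-2}\,\mathbb E\|P(B_1\otimes B_2)\|^2\le n^{-2}\,\mathbb E\langle z,Q\rangle+\sqrt{S_3}.$$

This is small by Cauchy–Schwarz and (7), since $q\le1$.

These bounds are uniform over the $O(\log^2n)$ pairs of levels, so $\mathbb E\|PZ_{\rm high}\|^2=o(n^2)$. The vector $Z_{\rm high}$ is determined by $B$ and the levels of its elements. Hence $(\tau,Z_{\rm high})$ has $n^{O(n)}$ possible values. By (4) and Lemma 3.3(b), for every $\beta>0$,

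$$\mathbb E\langle Pg,Z_{\rm high}\rangle\le\beta\cdot o(n^2)+O(n\log n)/\beta.$$

Optimizing $\beta$ makes the right side $o(\Gamma)$.

*Low pairs behave as if the ranking were independent of $g$.* Put $\bar Q=\mathbb E[Z_{\rm low}\mid\mathcal G]$. Since $Pg$ is $\mathcal G$-measurable, (5) with the label $\Pi$ gives

$$\mathbb E\langle Pg,Z_{\rm low}\rangle=\mathbb E\langle Pg,\bar Q\rangle=\mathbb E\langle g,\bar Q\rangle+o(\Gamma).$$

Index assignments by rank, and let $\tilde g$ be the reindexed matrix $g$. There are at most $n^{2a}$ choices for the assignments of the first $a$ ranks. So the leading $a\times a$ corner of $\tilde g$ has density at most $n^{2a}$, and relative entropy at most $2a\log n$, with respect to the standard Gaussian law.

Talagrand's inequality [15] states that a law on $\mathbb R$ with relative entropy $h$ with respect to the standard Gaussian can be coupled to it with mean squared difference at most $2h$. Apply it to the successive conditional laws of the entries $\tilde g(a,b)$, in order of increasing $\max(a,b)$. By the chain rule, this produces a single standard Gaussian matrix $g^0$ such that, for every $a$,

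$$\mathbb E\sum_{b,b'\le a}(\tilde g-g^0)(b,b')^2\le4a\log n.$$

Summation by parts gives

$$\mathbb E\sum_{a,b}\frac{(\tilde g-g^0)(a,b)^2}{\max(a,b)}=O(\log^2n).$$

Use (7) with $B_1=B_2=B$ and constant $Y$. The matrix $\bar Q$ is symmetric, $0\le\bar Q\le Q$, and $q\le n/a$ at rank $a$. So $n^{-3}\,\mathbb E\sum_{a,b}\max(a,b)\bar Q(a,b)^2$ is small. Cauchy–Schwarz now gives $\mathbb E|\langle\tilde g-g^0,\bar Q\rangle|=o(\Gamma)$.

Since $\bar Q$ is the average of $Z_{\rm low}$ over the conditional law of $B$, it remains to bound $\langle g^0,Z_{\rm low}\rangle$ simultaneously for all sets $B$ of at most $n$ ranks. Ranks of level above $\Lambda$ occur in no low pair and may be discarded. The lengths

$$\mathrm{len}(B)=n+\sum_{a\in B}\log\big(\bar\ell\,2^{\ell(a)}\big)$$

are admissible in Lemma 3.3, because $\sum_a2^{-\ell(a)}\le\bar\ell n$.

Let $m=|B|$, and suppose that $um^2$ of its ordered pairs are low. The other pairs have level sum at most $2\Lambda$. Summing over all pairs gives $\sum_{a\in B}\ell(a)\le m\Lambda(2-u)/2$. Hence

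$$2\|Z_{\rm low}\|^2\,\mathrm{len}(B)\le u(2-u)m^3\Lambda\log2+O(n^3\log\log n)\le\kappa m^3\log n+o(\Gamma^2).$$

Lemma 3.3(a) gives the required bound $\Gamma(m/n)^{3/2}\sqrt{\kappa/2}$, with an error of mean $o(\Gamma)$. □

### 5.3 The blocks of an arbitrary method

Fix an integer $J$. Let $\tau_0=0$. For $1\le j\le J$, let $\tau_j$ be the first time $t\ge1$ at which at least $jn/J$ elements of $\varphi$ are exposed.

From now on, $Y$ consists of these times together with $\lceil\log^2n\rceil$ hints, drawn independently given $\xi$. Its range $\mathcal Y$ has size $e^{O(n)}$. Put

$$\mathcal G_j=\sigma(Y,\xi_{\le\tau_j}),\qquad p_j(e)=\mathbb P(e\in\varphi\mid\mathcal G_j).$$

For any $p>0$, the sum of $p/\eta$ over all powers of two $\eta>p$ is at most $2$. Averaging over the powers of two in $[\omega^{-3},\omega^{-2}]$, we find a deterministic $\eta$ in this interval with

$$\sum_{j=0}^J\mathbb E\sum_{e:\,p_j(e)<\eta}p_j(e)^2=O\big(\eta n/\sqrt{\log n}\big). \tag{8}$$

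Define

$$L_j=\{e:p_i(e)\ge\eta\text{ for some }i\le j\},\qquad A_j=\varphi\cap L_j.$$

The list $L_j$ is $\mathcal G_j$-measurable and has at most $(J+1)n/\eta$ elements. It therefore has $n^{o(n)}$ subsets of size at most $n$.

In expectation, all but $o(n)$ of the elements exposed at time $\tau_j$ belong to $A_j$. To see this, let $U$ be the union of the sets $U_{\tau_j}$ over the hints in $Y$. It misses a given exposed element with probability at most $1/n$. It is also $\mathcal G_j$-measurable, so the expected number of $e\in\varphi\cap U$ with $p_j(e)<\eta$ is at most $\eta\,\mathbb E|U|=o(n)$.

The *blocks* are $B_j=A_j\setminus A_{j-1}$. Put $s_j=|A_{j-1}|/n$, $\delta_j=|B_j|/n$ and

$$X_j=\langle g,A_{j-1}\circ B_j\rangle/\Gamma,\qquad W_j=\langle g,B_j\otimes B_j\rangle/\Gamma.$$

The gain inside $A_0$ is negligible by (5), and the contribution of $\varphi\setminus A_J$ is negligible by (2). Thus

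$$H(\varphi)/\Gamma\lesssim\sum_{j=1}^J(X_j+W_j). \tag{9}$$

Let $B'_j$ consist of the elements of $B_j$ not exposed at time $\tau_j-1$. At most $n/J$ elements first become exposed strictly between $\tau_{j-1}$ and $\tau_j$. Hence $|B_j\setminus B_j'|/n\lesssim1/J$.

Since $B_j'\subseteq L_j$, (5) lets us replace $g$ by $P_{\tau_j}g$ in $\langle g,B'_j\otimes B'_j\rangle$. Dropping the last measurement changes the result by at most $n\max_t|\xi_t|$, which has mean $o(\Gamma)$. Lemma 5.2 at time $\tau_j-1$, together with (2), now gives

$$W_j\lesssim\delta_j^{3/2}\sqrt{\kappa/2}+\delta_j\sqrt{2/J}. \tag{10}$$

The last lemma says that the gain from a block is limited by the number of choices for that block alone. Its proof adapts the branching idea of Huang and Sellke [9], which builds on the overlap gap method [8]. Here the branching time depends on the whole run.

**Lemma 5.3** *Fix $j$ and $\lambda\in[0,1]$, with $\lambda=0$ if $\mu<2$. Then*

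$$X_j+\lambda W_j\lesssim\delta_j\sqrt{\alpha(2s_j+\lambda^2\delta_j)}.$$

**Proof:** Write $A,L,\mathcal G,\tau$ for $A_{j-1},L_{j-1},\mathcal G_{j-1},\tau_{j-1}$, and $B$ for $B_j$. Put $v=A\circ B+\lambda B\otimes B$. Fix $b>0$, let $\beta=b\sqrt{2\log n/n}$, and set

$$\Psi=\beta\langle P_Mg,v\rangle-\beta^2\|v\|^2/2-\alpha|B|\log n.$$

It suffices to prove $\mathbb E\Psi^+=o(n\log n)$. Indeed, dividing by $\beta\Gamma$ and using (5) then gives

$$X_j+\lambda W_j\lesssim\frac b2(2s_j\delta_j+\lambda^2\delta_j^2)+\frac{\alpha\delta_j}{2b}.$$

The infimum over $b$ is the claimed bound, and finitely many values of $b$ approximate it uniformly.

Replace $B$ by the empty set when $\Psi<0$. We then have to show $\mathbb E\Psi\le o(n\log n)$.

*A short description of the block.* We construct a random description $\chi$ with $\mathrm{len}(\chi)\le\alpha|B|\log n+o(n\log n)$. For fixed $L$ and $\chi$, it specifies numbers $c_t$ as functions of $\xi_{<t}$. For the actual $L$ and $\chi$, these will satisfy

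$$\mathbb E[c_t\mid\xi,Y]=\langle u_t,v\rangle,\qquad\mathbb E\sum_tc_t^2\le\mathbb E\|v\|^2+o(n^2). \tag{11}$$

If $\mu\ge2$, describe $A$ as a subset of $L$, describe $B$ in full, and take $c_t=\langle u_t,v\rangle$.

If $\mu<2$, call $e\notin A$ *heavy at time $t$* if $\|P_t(A\circ e)\|^2>n/\omega$. This is decided by $A$ and $\xi_{<t}$. The vectors $A\circ e$ are orthogonal and have squared norm at most $2n$, so at most $2\omega M$ assignments ever become heavy. Number them in the order in which they do so, breaking ties in a fixed order.

The description consists of $A$ as a subset of $L$, the set of numbers received by elements of $B$, and a sample $\hat B$ with $\rho=\log n$. It has the stated length, because $\log\binom{\lceil2\omega M\rceil}{m}\le\alpha m\log n+o(n\log n)$ for $m\le n$. Put

$$c_t=\sum_{e\text{ heavy at }t}B(e)\langle u_t,A\circ e\rangle+\sum_{e\text{ not heavy at }t}\hat B(e)\langle u_t,A\circ e\rangle.$$

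This is unbiased. By (6), its total sampling variance is at most $\rho|B|n/\omega=o(n^2)$. So (11) holds.

*Branching.* Let $R=\lceil\eta^{-1}\log^{1/4}n\rceil$. Take $R$ copies $(\xi^k,\chi^k)$ of the run and its description, independent given $\mathcal G$. They share $Y$, $L$ and the answers up to time $\tau$. Define

$$\log Z=\beta\sum_k\sum_tc^k_t\xi^k_t-\frac{\beta^2}2\Big(\sum_k\sum_t(c_t^k)^2+\sum_{k\ne l}\sum_{t\le\tau}c_t^kc_t^l\Big).$$

Fix a value $y$ of $Y$. This fixes $\tau$. Let $\gamma_y$ be the law of $R$ standard Gaussian sequences that agree up to that time and are independent afterwards. For a fixed list and fixed descriptions, $Z$ is the final value of an exponential martingale under $\gamma_y$, and so has mean one.

Put $w=\mathbb P(Y=y\mid\xi_{\le\tau})$, with $\tau$ fixed by $y$. On the event $Y=y$, the actual law of the $R$ sequences has density

$$w^{1-R}\prod_k\mathbb P(Y=y\mid\xi=\xi^k)\le w^{-R}$$

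with respect to $\gamma_y$. Therefore $\mathbf 1_{\{Y=y\}}w^RZ$ has mean at most one. Summing over $y$ also gives $\mathbb E(1/w)\le|\mathcal Y|$, and hence $\mathbb E\log(1/w)\le\log|\mathcal Y|$.

There are $e^{O(n\log n/\eta)}$ possible lists. Lemma 3.3(b), applied over values of $Y$, lists and descriptions, gives

$$\mathbb E\log Z\le R\,\mathbb E\,\mathrm{len}(\chi)+(R+1)\log|\mathcal Y|+O(n\log n/\eta).$$

By the choice of $R$, the last two terms are $o(Rn\log n)$.

It remains to bound the cross terms. By (11) and conditional independence,

$$\mathbb E\sum_{t\le\tau}c_t^1c_t^2=\mathbb E\big\|P_\tau\mathbb E[v\mid\mathcal G]\big\|^2\le\mathbb E\langle v^1,v^2\rangle\le2n\,\mathbb E|B^1\cap B^2|.$$

The last inequality holds because both copies of $A$ lie inside $L$ and both copies of $B$ lie outside it. By (8), $\mathbb E|B^1\cap B^2|=O(\eta n/\sqrt{\log n})$. The cross terms thus contribute $O(Rn\log^{3/4}n)$ to $\mathbb E\log Z$.

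Dividing by $R$ and using (11) gives $\mathbb E\Psi\le o(n\log n)$. □

**Proof of Theorem 3.1(a):** Add $1-\lambda$ times (10) to the bound of Lemma 5.3. With $s=s_j$ and $\delta=\delta_j$,

$$X_j+W_j\lesssim\delta\sqrt{\alpha(2s+\lambda^2\delta)}+(1-\lambda)\delta^{3/2}\sqrt{\kappa/2}+\delta\sqrt{2/J}.$$

If $\mu<2$, then $\lambda=0$ and the first two terms equal $F(s,\delta,0)$.

If $\mu\ge2$, approximation by a finite grid allows $\lambda$ to depend on $s$ and $\delta$. Empty blocks contribute nothing, so assume $\delta>0$. There are two cases.

- If $\delta/(2s+\delta)\le\kappa/2$, take $x=\delta/(2s+\delta)$ and $\lambda=1$.
- Otherwise take $x=\kappa/2$ and $\lambda^2=2sx/(\delta(1-x))$, which is less than $1$.

In both cases the first two terms equal $F(s,\delta,x)$.

By (1) and homogeneity, $F(s,\delta,x)\le V(\mu)\big((s+\delta)^{3/2}-s^{3/2}\big)$. The sum in (9) therefore telescopes, and

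$$H(\varphi)/\Gamma\lesssim V(\mu)+\sqrt{2/J}.$$

Since $J$ is arbitrary, Markov's inequality completes the proof. □

## 6 The performance of the two heuristics

**Proof of Theorem 3.2(a):** Fix $v,\varepsilon>0$ with $4(v+\varepsilon)^2<\alpha$. We show that annealing reaches quality $v$.

At a solution $\varphi$, exchanging facilities $i$ and $k$ changes $H$ by $N_{ik}-R_{ik}$. Here $R_{ik}$ is the sum of the coefficients removed and $N_{ik}$ is the sum of those added. For fixed $\varphi$, the $N_{ik}$ are independent Gaussians of variance $4n-4$, and they are independent of all the $R_{ik}$.

Put $r_i=\langle g,(i,\varphi(i))\circ\varphi\rangle$, so that $\sum_ir_i=2H(\varphi)$. Whp the following hold for all $\varphi$:

- $R_{ik}=r_i+r_k+O(\sqrt{\log n})$ for all $i\ne k$.
- Any $\delta n$ of the $r_i$ have sum at least $-(2\sqrt\delta+o(1))\Gamma$. This follows from Lemma 3.3(a).

If $H(\varphi)\le v\Gamma$, the second property forces a fixed positive fraction of the $r_i$ to be at most $2(v+\varepsilon)\Gamma/n$.

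Let $w=\sqrt{n/\log n}$. Let $m(\varphi)$ be the expected number of exchanges that gain at least $w$, given the $R_{ik}$. The Gaussian tail estimate shows that, whenever $H(\varphi)\le v\Gamma$,

$$m(\varphi)\ge n^{2-4(v+\varepsilon)^2-o(1)}\ge n\log^2n.$$

The conditional expected number of exchanges with change in $[-w,0)$ is $O(m(\varphi)+1)$. Indeed, if $|R_{ik}|\le10\sqrt{n\log n}$, the density of the change varies by a bounded factor on $[-w,2w]$. Otherwise the probability of $[-w,0)$ is below $n^{-10}$.

Apply Chernoff's bound and take a union over the $n!$ solutions. Whp every $\varphi$ of quality at most $v$ has at least $m(\varphi)/2$ exchanges gaining at least $w$, and $O(m(\varphi))$ exchanges with change in $[-w,0)$.

A proposed loss $y$ costs $ye^{-y/T}$ in expectation. This is at most $T$, and it is at most $we^{-w/T}$ if $y>w$. In the final phase $T\le w/\log^{5/2}n$. The expected increase of $H$ in one search step from such a $\varphi$ is therefore at least

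$$\frac{m(\varphi)}N\Big(\frac w2-O(T)\Big)-we^{-w/T}\ge w\,n^{-4(v+\varepsilon)^2-o(1)}.$$

By (2), $|H|\le2\Gamma$ everywhere whp. Optional stopping shows that, from any state, the expected time to exceed quality $v$ is at most $n^{1+4(v+\varepsilon)^2+o(1)}$. This exponent is less than $\mu$, so Markov's inequality finishes the proof. □

**Proof of Theorem 3.2(b):** Tabu search makes at most $M/N=o(n)$ moves. Every solution it evaluates shares $n-o(n)$ assignments with the starting solution, whose quality is $o(1)$ whp. Apply (2) to each of the two solutions and their intersection. □

## 7 Final remarks and future extensions

The curve $V$ gives an absolute scale for information utilization on Gaussian instances. Theorem 3.2 confirms in this model the ranking that Paulli observed: annealing is ahead of tabu search for every $1<\mu<3$. For $1<\mu\le2$ it obtains at least the fraction $3/(4\sqrt2)\approx0.53$ of what any method could obtain. We have not determined its exact constant.

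For $\mu>2$, block search uses exponential computation between search steps. The theorem does not say whether quality above $\sqrt{8/9}$ can be reached in polynomial time.

Our results are asymptotic and rely on independent coefficients. In the instances of [12], each coefficient is the product of a flow and a distance, so there are only $O(n^2)$ parameters. Finding the corresponding curve for such instances is a natural next step.
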